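# Circulant Matrices and Differential Privacy: A Counterexample and a Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Upadhyay's *Circulant Matrices and Differential Privacy* asserts that a circulant Johnson-Lindenstrauss transform is differentially private on matrices with large singular values. **That theorem is false, so it has no proof at full strength.** For every singular value threshold, we give two matrices that differ in one entry and whose outputs can be told apart with certainty. The accompanying utility theorem is also false.

We prove a corrected theorem by an elementary, self-contained argument. One more diagonal matrix of random signs makes the transform private, with the same $n$ Gaussian samples and the same $O(n\log n)$ time per column. The corrected theorem needs the number $rd$ of published entries to be smaller than $n$ by logarithmic factors. We show that $rd\le n$ is necessary for every transform of rank $r$ that is linear in $n$ real samples.

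**Keywords.** Circulant matrices, differential privacy, sampling complexity.

## 1 Introduction

Blocki *et al.* [3] showed that multiplication by a dense Gaussian matrix is differentially private when the input has large singular values. They asked whether faster transforms share this property. Upadhyay [10] proposed the transform $\Phi=PWD$. Here $P$ consists of $r$ rows of a Gaussian circulant matrix, $W$ is the Walsh-Hadamard matrix, and $D$ is a diagonal matrix of random signs. The main result of that paper is the following.

**Claim** ([10, Theorem 8]). The map $A\mapsto\Phi A$ is $(\varepsilon,\delta)$-differentially private on $n\times d$ matrices whose singular values are at least $16\ln(1/\delta)\sqrt{n/\varepsilon}$. It can be computed in $O(nd\log n)$ operations.

The statement in [10] is about the transposed output, which makes no difference. Theorem 2 below shows that the privacy assertion fails for all $r\ge2$, all $\varepsilon$ and all $\delta<1$.

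Our replacement, Theorem 3, falls short of the Claim in three respects. Each change answers a proved obstruction.

1. It uses $n$ more random signs. The original transform is not private (Theorem 2(a)).
2. It assumes that $n$ exceeds $rd$ by logarithmic factors. Privacy is impossible when $rd>n$ (Theorem 7).
3. For $\varepsilon\le1$ and $\delta\le1/2$, it recovers the threshold of the Claim, including the constant 16, provided $\varepsilon\ge r/n$. That threshold cannot hold for all small $\varepsilon$ (Theorem 2(c)).

OVERVIEW OF THE CONSTRUCTION. Each coordinate of $Py$ is the inner product of one Gaussian vector with a cyclic shift of $y$. The coordinates are therefore nearly independent when the shifts of $y$ are nearly orthogonal. The matrix $WD$ makes the entries of $y$ small, but this is not enough: it maps the first basis vector to a constant vector, whose shifts all coincide. We insert a second sign matrix $D'$ and use $\Psi=PD'WD$.

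TECHNIQUES USED FOR THE UTILITY PROOF. Once the signs are fixed, $\|\Psi x\|^2$ is a weighted sum of squared Gaussians. Following Vybíral [12], we bound the largest weight and apply one scalar tail inequality.

TECHNIQUES USED FOR THE PRIVACY PROOF. Once the signs are fixed, the whole output is a single Gaussian vector. We show that $r$ shifts of a randomly signed, flat subspace are nearly orthogonal. This takes one counting argument and the Fourier expansion in the signs. Neighbouring inputs then give Gaussian vectors with close covariances, and the same scalar inequality bounds the privacy loss. No composition theorem or matrix concentration theorem is invoked.

| Transform | Singular value threshold | Gaussian samples | Time | Private? |
|---|---|---|---|---|
| Dense Gaussian [3] | $\sqrt r\,\mathrm{polylog}(r/\delta)/\varepsilon$ | $rn$ | $O(rnd)$ | Yes |
| $PWD$ [10] | Any | $n$ | $O(nd\log n)$ | No, for $r\ge2$ |
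| $PD'WD$ (Theorem 3) | $4(\sqrt{r\ln(2/\delta)}+\ln(2/\delta))/\varepsilon$ | $n$ | $O(nd\log n)$ | Yes, under (2) |

Table 1: Publishing an $r\times d$ projection of an $n\times d$ matrix.

RELATED WORK. In a later manuscript, Upadhyay [11] gave attacks on several fast transforms, including one built from partial circulant matrices, and proposed a block-diagonal construction. Those attacks are the closest precedent for our negative results. Sheffet [9] sharpened the analysis of the dense Gaussian mechanism. Lev *et al.* [7] obtained a fast private sketch by following a fast embedding with a small dense Gaussian matrix and additive noise. Our comparison of two Gaussian densities follows the approach of [3, 9].

The transform $PD'WD$ is not new; see Choromanski and Fagan [4]. Flattening by $WD$ is due to Ailon and Chazelle [1]. Yu *et al.* [13] and Oymak [8] proved near-orthogonality for shifts of two randomly modulated vectors. Our Lemma 4 is a version for subspaces and arbitrary sets of shifts.

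The proof of that lemma lets a random matrix act on low-degree polynomials and separates the terms that raise and lower the degree. This is the Fock space method, developed for random matrices by Heidary [5] and Bandeira *et al.* [2]. The second sum in (4) corresponds to the partial transpose parameter of [2].

## 2 Preliminaries, Notations, and Basic Definitions

NOTATIONS. Unless stated otherwise, $n\ge2$ is a power of two and $1\le r,d\le n$. Coordinates of $\mathbb R^n$ are indexed by $\mathbb Z_n$, and $T$ is the cyclic shift $Te_i=e_{i+1}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_{\min}$ for the least singular value. The orthogonal matrix $W=W_n$ is defined by
$$W_1=1,\qquad W_{2n}=\frac1{\sqrt2}\begin{pmatrix}W_n&W_n\\W_n&-W_n\end{pmatrix}.$$

PRIVACY MODEL. Two $n\times d$ matrices are *neighbours* if $\|A-\tilde A\|_F\le1$. This includes the rank-one changes considered in the proof in [10].

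**Definition 1.** A mechanism $\mathcal K$ is *$(\varepsilon,\delta)$-private above $w$* if
$$\Pr[\mathcal K(\tilde A)\in O]\le e^\varepsilon\Pr[\mathcal K(A)\in O]+\delta$$
for every measurable set $O$ and all neighbours with $\sigma_{\min}(A),\sigma_{\min}(\tilde A)\ge w$.

PROBABILITY THEORY. A vector $\zeta$ of independent uniform signs satisfies $\mathbb E e^{\langle z,\zeta\rangle}\le e^{\|z\|^2/2}$, because $\cosh u\le e^{u^2/2}$. We also use the inequality of Laurent and Massart [6], with weights of either sign. Appendix A contains its proof.

**Lemma 1.** Let $g_i$ be independent standard Gaussians, let $h$ be a real vector, and let $\tau>0$. Then
$$\Pr\Big[\sum_i h_i(g_i^2-1)>2\|h\|\sqrt\tau+2\|h\|_\infty\tau\Big]\le e^{-\tau}.$$

## 3 Circulant Matrices and Differential Privacy

DESCRIPTION OF THE PROJECTION MATRICES. Figure 1 defines both transforms. Our results hold for every fixed set $S$ of rows, and hence also for a set drawn independently at random.

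> Fix $S\subseteq\mathbb Z_n$ with $|S|=r$.
>
> 1. Draw $\alpha\sim\mathcal N(0,I_n)$. Set $P_{s,j}=\alpha_{s+j}$ for $s\in S$ and $j\in\mathbb Z_n$.
> 2. Independently draw diagonal matrices $D,D'$ with independent uniform signs.
>
> The transform of [10] is $\Phi=PWD$. The repaired transform is $\Psi=PD'WD$.

Figure 1: The original and repaired projection matrices.

For an $n\times k$ matrix $Y$, let $\mathsf{Sh}(Y)=[T^sY]_{s\in S}$ be the $n\times rk$ matrix of its shifts placed side by side. We have
$$(Py)_s=\langle\alpha,T^sy\rangle,\tag{1}$$
so the vector $\mathsf{Sh}(Y)^{\mathsf T}\alpha$ lists the rows of $PY$.

**Theorem 2.** *Counterexamples.*

(a) Let $r\ge2$. For every $w>0$, $\varepsilon\ge0$ and $\delta<1$, the map $A\mapsto\Phi A$ is not $(\varepsilon,\delta)$-private above $w$.

(b) For every $r$ and every normalization $c>0$, we have $\Pr[\tfrac12\le c\|\Phi e_0\|^2\le\tfrac32]<\tfrac13$.

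(c) Let $r\ge1$ and $\varepsilon\le1$. If $A\mapsto\Phi A$ or $A\mapsto\Psi A$ is $(\varepsilon,\delta)$-private above $w>0$, then $w+1\ge0.48/(2\varepsilon+\delta)$.

*Proof.* (a) Let $A=(w+1)[e_0,\dots,e_{d-1}]$. Obtain $\tilde A$ by adding $e_{n/2}$ to the first column. Both matrices have least singular value at least $w$, and they differ by 1 in a single entry.

The vector $WDe_0$ is constant. By (1), the first column of $\Phi A$ is therefore always constant.

On the other hand, $WDe_{n/2}=\pm u$, where $u=(1,\dots,1,-1,\dots,-1)^{\mathsf T}/\sqrt n$ has $n$ distinct cyclic shifts. For distinct $s,t\in S$, the corresponding entries in the first column of $\Phi\tilde A$ differ by $\pm\langle\alpha,T^su-T^tu\rangle$. This is nonzero almost surely.

The event that the first column is constant thus has probability 1 under $A$ and probability 0 under $\tilde A$. Privacy would force $\delta\ge1$.

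(b) The same observation gives $\|\Phi e_0\|^2=rg^2$ for one standard Gaussian $g$. The density of $\ln g^2$ at $z$ is $(2\pi)^{-1/2}\exp((z-e^z)/2)$, which is at most $(2\pi e)^{-1/2}<1/4$. The probability in question is therefore at most $(\ln3)/4<1/3$.

(c) Let $A=w[e_0,\dots,e_{d-1}]$, and add 1 to its top left entry to obtain $\tilde A$. The first output entry has law $\mathcal N(0,w^2)$ under $A$ and $\mathcal N(0,(w+1)^2)$ under $\tilde A$. The two probabilities of $[-w,w]$ differ by
$$\Pr\Big[\frac{w}{w+1}<|g|\le1\Big]\ge\frac{2}{\sqrt{2\pi e}\,(w+1)}\ge\frac{0.48}{w+1}.$$
Privacy bounds this difference by $e^\varepsilon-1+\delta\le2\varepsilon+\delta$. □

Part (a) refutes the Claim, and part (b) refutes the utility guarantee [10, Theorem 11]. Part (c), with $\delta=\varepsilon\to0$, refutes the Claim even for $r=1$.

Two variations do not help. If rows are sampled with replacement, the proof of (a) still gives $\delta\ge1-n^{1-r}$. If $W$ is dropped, as in [12], take $d\ge2$, $S\supseteq\{0,1\}$ and the neighbours from (c). The output entries $(0,1)$ and $(1,0)$ then have equal absolute value always under $A$, and almost never under $\tilde A$.

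The argument in [10] breaks at its equations (3) and (4). The $n^2\times n^2$ covariance matrix $\Lambda$ of the circulant entries has rank $n$, so the asserted identity $\Lambda\Lambda^{\mathsf T}=nI$ fails. For $d\ge2$, the $nd$ output entries of the full circulant have no joint density.

We now turn to the repaired transform.

**Theorem 3.** *Privacy Guarantee.* Let $0<\varepsilon\le1$, $0<\delta\le1/2$ and $\tau=\ln(2/\delta)$. Suppose an integer $L\ge\ln(4n/\delta)$ satisfies
$$n\ge3200\,rL(d+L).\tag{2}$$
Then $A\mapsto\Psi A$ is $(\varepsilon,\delta)$-private above
$$w=\frac{4(\sqrt{r\tau}+\tau)}{\varepsilon},$$
even if $S$, $D$ and $D'$ are published. It uses $n$ Gaussian samples, $2n$ signs and $O(nd\log n)$ operations.

Since $1\le\tau\le2\ln(1/\delta)$, we have $w\le16\ln(1/\delta)\sqrt r/\varepsilon$. For $\varepsilon\ge r/n$, this is at most the threshold in the Claim. We have not optimized the constant in (2).

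*Proof.* The running time follows from the fast Walsh-Hadamard and Fourier transforms. For privacy we need two lemmas. The first says that the shifts are nearly orthogonal.

**Lemma 4.** Let $L$ be a positive integer satisfying (2). Let $U$ be an $n\times k$ matrix with orthonormal columns, where $k\le2d$, and put $M=\mathsf{Sh}(D'WDU)$. Then
$$\Pr\big[\|M^{\mathsf T}M-I\|>1/4\big]\le2ne^{-L}.$$

*Proof.* FLATTENING. Let $v_i\in\mathbb R^k$ be the rows of $WDU$. Each $\sqrt n\,v_i$ is distributed as $U^{\mathsf T}\zeta$ for a uniform sign vector $\zeta$. With an independent $g\sim\mathcal N(0,I_k)$,
$$\mathbb E e^{\|U^{\mathsf T}\zeta\|^2/4}=\mathbb E e^{\langle Ug,\zeta\rangle/\sqrt2}\le\mathbb E e^{\|g\|^2/4}=2^{k/2}\le e^d.$$
By Markov's inequality and a union bound, except with probability $ne^{-L}$ we have
$$\|v_i\|^2\le\mu:=4(d+L)/n\qquad\text{for all }i.$$
Fix such a $D$, and put $\theta=\sqrt{2Lr\mu}$. By (2), $\theta\le1/20$.

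COUNTING. Let $\xi_i$ be the diagonal entries of $D'$. Then $M=\sum_i\xi_iM_i$, where for $x=(x_s)_{s\in S}\in\mathbb R^{rk}$,
$$M_ix=\sum_{s\in S}\langle v_i,x_s\rangle e_{i+s},\qquad\sum_i\|M_ix\|^2=\|x\|^2.\tag{3}$$
The second identity holds because $WDU$ has orthonormal columns.

For any vectors $x_i=(x_{i,s})_{s\in S}\in\mathbb R^{rk}$, indexed by $i\in\mathbb Z_n$, we claim that
$$\max\Big\{\sum_{i,j}|\langle M_ix_i,M_jx_j\rangle|,\ \sum_{i,j}|\langle M_ix_j,M_jx_i\rangle|\Big\}\le r\mu\sum_i\|x_i\|^2.\tag{4}$$
Expand both sums by (3). Only quadruples $(i,s,j,t)$ with $i+s=j+t$ contribute. Each contributes at most $\frac\mu2(\|x_{i,s}\|^2+\|x_{j,t}\|^2)$ to the first sum, and at most $\frac\mu2(\|x_{j,s}\|^2+\|x_{i,t}\|^2)$ to the second. Fixing one of $i,j$ and one of $s,t$ leaves exactly $r$ quadruples. This proves (4).

ACTION ON POLYNOMIALS. For $J\subseteq\mathbb Z_n$, write $\xi^J=\prod_{i\in J}\xi_i$. These monomials are orthonormal. Let $\mathcal H$ be the space of functions
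$$f=\sum_{|J|\le2L}\xi^Jf_J,\qquad f_J\in\mathbb R^{rk},$$
with inner product $\mathbb E\langle f,f'\rangle$. Set $f_J=0$ for $|J|>2L$.

Take $f\in\mathcal H$ with $\mathbb E\|f\|^2=1$. For $K\subseteq\mathbb Z_n$, put $x_i^K=f_{K\cup\{i\}}$ if $i\notin K$, and $x_i^K=0$ otherwise. Then
$$\sum_K\sum_i\|x_i^K\|^2=\sum_J|J|\,\|f_J\|^2\le2L.\tag{5}$$
Multiplication by $\xi_i$ either adds $i$ to a monomial or removes it. Accordingly $Mf=f^++f^-$, where
$$f^+=\sum_J\sum_{i\notin J}\xi^{J\cup\{i\}}M_if_J,\qquad f^-=\sum_K\xi^K\sum_iM_ix_i^K.$$
The first bound in (4), together with (5), gives $\mathbb E\|f^-\|^2\le\theta^2$.

In $f^+$, two distinct terms $(J,i)$ and $(J',j)$ share a monomial exactly when $J=K\cup\{j\}$ and $J'=K\cup\{i\}$ for some $K$ and distinct $i,j\notin K$. By (3), the squared norms of the individual terms sum to $1-\sum_K\sum_i\|M_ix_i^K\|^2$. Hence
$$\mathbb E\|f^+\|^2-1=\sum_K\Big(\sum_{i\ne j}\langle M_ix_j^K,M_jx_i^K\rangle-\sum_i\|M_ix_i^K\|^2\Big).$$
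By the second bound in (4) and by (5), this has absolute value at most $\theta^2$. Put $X=M^{\mathsf T}M-I$. Cauchy-Schwarz now gives
$$|\mathbb E\langle f,Xf\rangle|=\big|\mathbb E\|f^++f^-\|^2-1\big|\le2\theta^2+2\theta\sqrt{1+\theta^2}\le\frac3{20}.\tag{6}$$

MOMENTS. Let $\Pi$ be the orthogonal projection onto $\mathcal H$. The operator $f\mapsto\Pi(Xf)$ on $\mathcal H$ is self-adjoint, so (6) bounds its norm by $3/20$.

The entries of $X$ have degree at most 2 in $\xi$. For a constant unit vector $z$, all of $z,Xz,\dots,X^Lz$ therefore lie in $\mathcal H$, and $\Pi$ leaves them unchanged. It follows that $\mathbb E\|X^Lz\|^2\le(3/20)^{2L}$. Summing over an orthonormal basis,
$$\mathbb E\|X\|^{2L}\le\mathbb E\|X^L\|_F^2\le rk\,(3/20)^{2L}.$$
Markov's inequality gives $\Pr[\|X\|>1/4]\le rk\,(0.36)^L\le ne^{-L}$. Adding the failure probability of the flattening step proves the lemma. □

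The second lemma compares two Gaussian distributions.

**Lemma 5.** Let $H$ be symmetric with $\|H\|\le1/2$, let $\tau>0$, and put
$$\varepsilon_0=\|H\|_F\sqrt\tau+\|H\|\tau+\tfrac12\|H\|_F^2.$$
For every measurable $O$,
$$\Pr[\mathcal N(0,I+H)\in O]\le e^{\varepsilon_0}\Pr[\mathcal N(0,I)\in O]+e^{-\tau}.$$

*Proof.* Diagonalize $H$, with eigenvalues $h_i$. A sample from the first distribution has coordinates $\sqrt{1+h_i}\,g_i$. At this point, the logarithm of the ratio of the first density to the second is
$$\frac12\sum_ih_i(g_i^2-1)+\frac12\sum_i\big(h_i-\ln(1+h_i)\big).$$
Since $h-\ln(1+h)\le h^2$ for $|h|\le1/2$, Lemma 1 shows that this exceeds $\varepsilon_0$ with probability at most $e^{-\tau}$. Integrating the density bound over the rest of $O$ proves the lemma. □

We can now finish the proof of the theorem. Fix neighbours $A,\tilde A$ with least singular values at least $w$. Let the columns of $U$ be an orthonormal basis for their joint column space. Write $A=UZ$ and $\tilde A=U\tilde Z$, so that $\sigma_{\min}(Z)\ge w$ and $\|\tilde Z-Z\|_F\le1$.

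By Lemma 4, except with probability $\delta/2$, all singular values of $M$ lie in $[\sqrt{3/4},\sqrt{5/4}]$. Fix signs for which this holds. By (1), the two outputs are $B^{\mathsf T}\alpha$ and $\tilde B^{\mathsf T}\alpha$, where
$$B=M(I_r\otimes Z),\qquad\tilde B=M(I_r\otimes\tilde Z).$$
Put $Q=(B^{\mathsf T}B)^{-1/2}$ and $E=(\tilde B-B)Q$. Then $BQ$ has orthonormal columns and $\|Q\|\le\sqrt{4/3}/w$. As $\sqrt{5/3}<1.3$,
$$\|E\|\le1.3/w,\qquad\|E\|_F\le1.3\sqrt r/w.$$

Apply the invertible map $Q$ to both outputs. Their laws become $\mathcal N(0,I)$ and $\mathcal N(0,I+H)$, where
$$H=(BQ)^{\mathsf T}E+E^{\mathsf T}BQ+E^{\mathsf T}E.$$
Since $w\ge8$, we have $2+\|E\|\le2.2$. Thus $\|H\|\le3/w\le1/2$ and $\|H\|_F\le3\sqrt r/w$. Lemma 5 applies with $e^{-\tau}=\delta/2$ and
$$\varepsilon_0\le\frac{3(\sqrt{r\tau}+\tau)}{w}+\frac{9r}{2w^2}\le\frac{3\varepsilon}4+\frac{9\varepsilon^2}{32\tau}\le\varepsilon,$$
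where the last step uses $\tau\ge\ln4>9/8$.

This bound holds for every event $O$, including one that depends on the signs. Averaging over the signs and adding the exceptional probability $\delta/2$ proves the theorem. □

**Theorem 6.** *Utility Guarantee.* Let $0<\eta\le1$.

(a) If a positive integer $L$ satisfies (2), then every unit vector $x$ satisfies
$$\Pr\big[\,|\|\Psi x\|^2-r|>\eta r\,\big]\le2ne^{-L}+2e^{-\eta^2r/12}.$$

(b) Without assuming (2), suppose $r\ge36\eta^{-2}\ln(12m)\ln(24nm)$. For any $m$ fixed unit vectors, with probability at least $2/3$ all of them satisfy $|\|\Psi x\|^2-r|\le\eta r$.

For $m\le\mathrm{poly}(n)$, part (b) gives the dimension $O(\eta^{-2}\log n\log m)$ sought in [10]. Its proof is Vybíral's argument [12].

*Proof.* Let $M=\mathsf{Sh}(D'WDx)$, and fix signs with $\|M\|^2\le\kappa$. By (1), $\|\Psi x\|^2$ is distributed as $\sum_ih_ig_i^2$, where the $h_i$ are the eigenvalues of $M^{\mathsf T}M$. They lie in $[0,\kappa]$ and sum to $r$, so $\|h\|^2\le\kappa r$. Apply Lemma 1 to $h$ and $-h$ with $\tau=\eta^2r/(9\kappa)$. This gives
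$$\Pr_\alpha\big[\,|\|\Psi x\|^2-r|>\eta r\,\big]\le2e^{-\eta^2r/(9\kappa)}.\tag{7}$$
Part (a) follows from Lemma 4 with $\kappa=5/4$.

For (b), note that $M$ is a submatrix of the circulant matrix with first column $y=D'WDx$. The Fourier transform diagonalizes that matrix, so
$$\|M\|\le\max_{l\in\mathbb Z_n}\Big|\sum_jy_je^{2\pi\mathrm i jl/n}\Big|.$$
Given $D$, the real and imaginary parts of each sum are sums of random signs with coefficient norm at most 1. Each part exceeds $\sqrt{\kappa/2}$ in absolute value with probability at most $2e^{-\kappa/4}$. Hence $\Pr[\|M\|^2>\kappa]\le4ne^{-\kappa/4}$.

For $\kappa=4\ln(24nm)$, both this probability and (7) are at most $1/(6m)$. A union bound over the $m$ vectors finishes the proof. □

## 4 Implications

**Sampling Complexity.** Condition (2) can be weakened only by constant and logarithmic factors. The reason is a dimension count that applies well beyond circulant matrices.

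**Theorem 7.** Let $\Gamma$ be a random $r\times n$ matrix, drawn independently of the input. Suppose it takes values in a countable union of linear spaces of matrices, each of dimension at most $k$. If $A\mapsto\Gamma A$ is $(\varepsilon,\delta)$-private above some $w$, then
$$\delta\ge\Pr[\,d\cdot\operatorname{rank}\Gamma>k\,].$$
This holds even if neighbours must differ by a matrix of rank at most one.

*Proof.* Call the spaces $\mathcal L_j$, and fix $A$ with $\sigma_{\min}(A)\ge w+1$. Each $\mathcal L_jA$ is a linear space of dimension at most $k$. The output $\Gamma A$ always lies in their union $\mathcal Z$.

Draw $u$ and $v$ independently and uniformly from the unit balls of $\mathbb R^n$ and $\mathbb R^d$. Then $\tilde A=A+uv^{\mathsf T}$ is a neighbour of $A$ with $\sigma_{\min}(\tilde A)\ge w$.

Fix $j$ and a matrix $G$ with $d\cdot\operatorname{rank}G>k$. The condition $G\tilde A\in\mathcal L_jA$ is a system of polynomial equations in $(u,v)$. If it held identically, subtracting the case $u=0$ would put every $Guv^{\mathsf T}$ in $\mathcal L_jA$. This is impossible, because these matrices span a space of dimension $d\cdot\operatorname{rank}G$. So the condition has probability zero, and $G\tilde A\notin\mathcal Z$ almost surely.

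By Fubini's theorem, some fixed $\tilde A$ satisfies $\Pr[\Gamma\tilde A\notin\mathcal Z]\ge\Pr[d\cdot\operatorname{rank}\Gamma>k]$. Since $\Pr[\Gamma A\notin\mathcal Z]=0$, privacy bounds the left side by $\delta$. □

Once their discrete choices are fixed, both $\Phi$ and $\Psi$ are linear in $\alpha\in\mathbb R^n$. They have rank $r$ almost surely, since the determinant of the full circulant is a polynomial in $\alpha$ that is nonzero at $\alpha=e_0$. Neither can therefore be private with $\delta<1$ when $rd>n$.

Further sign, Hadamard or permutation factors do not change this conclusion. It also applies to the block-diagonal Gaussian construction of [11] when $rd>n$. The theorem concerns only the exact release of $\Gamma A$, and says nothing about mechanisms that add noise afterwards.

**Covariance Queries on a Matrix.** The proofs of the cut and covariance results [10, Theorems 15 and 16] rely on the Claim and are therefore invalid. We do not recover their bound of $2n+r$ samples. Padding does give the following result, with no assumption on the shape or the singular values of the input.

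**Corollary 8.** Let $n,d,m$ be positive integers, $0<\varepsilon,\eta\le1$ and $0<\delta\le1/2$. Put $r=\lceil12\eta^{-2}\ln(12m)\rceil$ and $\ell=\ln(2rdm/\delta)$, and let $w$ be as in Theorem 3. There is an $(\varepsilon,\delta)$-differentially private mechanism on all $n\times d$ matrices that uses
$$N=O\big(n+r\ell(d+\ell)\big)$$
Gaussian samples, $2N$ signs and $O(Nd\log N)$ operations. For any $m$ fixed unit vectors $x$, with probability at least $2/3$ its output estimates every $\|Ax\|^2$ to within $\eta\|Ax\|^2+\eta w^2$.

*Proof.* Let $N\ge n+d$ be the least power of two for which (2) holds with $N$ in place of $n$ and $L=\lceil\ln(12Nm/\delta)\rceil$. If $N=c\,r\ell(d+\ell)$ with $c\ge3$, then $L=O(\ell\ln c)$. So (2) holds whenever $c$ exceeds an absolute constant, which gives the stated bound on $N$.

Form $\bar A$ by stacking $A$, the matrix $wI_d$, and $N-n-d$ zero rows. This preserves neighbours, and $\|\bar Ax\|^2=\|Ax\|^2+w^2$ for every unit vector $x$. In particular, $\sigma_{\min}(\bar A)\ge w$.

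Publish $Y=\Psi\bar A$, which is private by Theorem 3. Answer the query $x$ by $\|Yx\|^2/r-w^2$. By Theorem 6(a), each answer violates the error bound with probability at most $1/(3m)$. □

## 5 Conclusion and Future Work

The transform $PWD$ is neither differentially private nor a Johnson-Lindenstrauss transform. A second sign matrix restores both properties when the output has somewhat fewer entries than there are Gaussian samples. When it has more, no full-rank transform that is linear in those samples is private.

For $d\ge\ln(n/\delta)$, the sufficient condition (2) and the necessary condition $rd\le n$ differ by a factor of $O(\log(n/\delta))$. We leave open whether a circulant transform with a different fast preconditioner can close this gap.

## A Deferred Proof

*Proof of Lemma 1.* We may assume $h\ne0$. Put $a=\|h\|$ and $b=\|h\|_\infty$. For a standard Gaussian $g$ and $|u|<1/2$,
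$$\ln\mathbb E e^{u(g^2-1)}=-u-\tfrac12\ln(1-2u)=\sum_{j\ge2}\frac{(2u)^j}{2j}\le\frac{u^2}{1-2|u|}.$$
For $0<\lambda<1/(2b)$, independence and Markov's inequality bound the probability in the lemma by
$$\exp\Big(\frac{\lambda^2a^2}{1-2\lambda b}-\lambda\big(2a\sqrt\tau+2b\tau\big)\Big).$$
At $\lambda=\sqrt\tau/(a+2b\sqrt\tau)$, the exponent equals $-\tau$. □
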